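\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ue}{\underline\eta}
\newcommand{\be}{\bar\eta}
\newcommand{\bt}{\bar\theta}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Identification and Inference for an Analytic Joint Distribution of Ability and Elasticity from a Single Notch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one cross-section of earnings at one notch identifies the entire joint distribution of ability and elasticity among optimizing agents. The joint density must be analytic on a rectangle that includes zero elasticity, and preferences must belong to a known separable family, of which the isoelastic model is an example. We allow dependence between the two unobservables, income effects, an unknown analytic density of non-optimizers, and finitely many unknown notch sizes. The remaining results concern the isoelastic model. Progressive schedules with finitely many kinks do not identify the distribution, and neither does a notch if the density is merely smooth at zero elasticity. Over bounded analytic classes, with fuzzy bunching that ends within the dominated region, the minimax rate is $\exp\{-\Theta(\sqrt{\log n})\}$, both for the joint density and for the variance of the elasticity. An estimator attains this rate without knowing the class. When the class is known, so does a confidence region that is valid in finite samples.
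\end{abstract}

\section{Introduction}

Bunching designs learn about preferences from the way people sort around a threshold in an incentive schedule. They originate in the work of \citet{saez} and \citet{chetty} on kinks and of \citet{kw} on notches. Their point identification theory mostly treats the elasticity as a number shared by everyone, or as a parametric function of covariates. Tax design needs more. When people with the same earnings respond differently, the effect of a reform depends on the joint distribution of ability and elasticity \citep{jl,bd}. This object appears to be out of reach. It is a function of two variables, and a cross-section of earnings supplies a function of one.

This paper shows that the count of dimensions is misleading. \citet{pollinger} and \citet{song} use analyticity of the latent distribution to identify finitely many structural parameters. At a notch, an assumption of the same kind identifies the whole joint distribution. We consider a known family of separable preferences indexed by ability and elasticity, and we assume that their joint density is analytic on a rectangle that includes zero elasticity. Theorem~\ref{thm:id} shows that the earnings density on any interval of the hole above the notch, beyond the dominated region and the range of fuzzy bunching, determines this joint density for the agents who optimize. No covariates, tax reforms or independence assumptions are used. Non-optimizers with an unknown analytic earnings density may be present. If the relevant range of earnings is observed, the population may also contain finitely many groups that face notches of different unknown sizes.

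The reason can be seen in the isoelastic model. Put the cutoff at $1$ and let $D$ be the upper edge of the dominated region. An agent with elasticity $\theta$ is indifferent between bunching and an interior choice $z$ when
\[
z=(1+\theta)D-\theta z^{-1/\theta}.
\]
The last term is positive, but it vanishes faster than every power of $\theta$. The curve of marginal bunchers therefore touches a straight line to infinite order without coinciding with it. No nonzero analytic function of two variables vanishes on such a curve. Since the observed density is an integral of the joint density evaluated along the curve, the joint density is determined.

Both the notch and analyticity at zero elasticity are needed. In the isoelastic model, Theorem~\ref{thm:nonid} shows that no progressive schedule with finitely many kinks identifies the distribution, even among polynomial densities. It also shows that identification at a notch fails if the density is only infinitely differentiable at zero elasticity.

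Identification that rests on an exponentially small term might be expected to yield logarithmic rates at best. We determine the rate for the isoelastic model and a bounded class of analytic densities, when fuzzy bunching ends within the dominated region. The minimax error lies between
\[
\exp(-C\sqrt{\log n})\qquad\text{and}\qquad C\exp(-c\sqrt{\log n})
\]
for constants $c,C>0$ (Theorems~\ref{thm:est} and~\ref{thm:lower}). It falls faster than every power of $1/\log n$ and more slowly than every power of $1/n$. The lower bound already holds for a single number, the variance of the elasticity. Under the same conditions, each fixed derivative of the joint density at the endpoint of the curve can be estimated at the nearly parametric rate $n^{-1/2+o(1)}$.

The main tool is a stability inequality for bounded holomorphic functions of two variables that are small on the curve $v=xe^{-1/x}$. In the complex domain this curve meets suitable lines infinitely often, and we interpolate at the intersections. That a transcendental relation can defeat a dimension count for analytic functions goes back to \citet{osgood}. The closest quantitative result we know is that of \citet{cp}, who bound polynomials by their values on a compact piece of the exponential curve. \citet{wiegerinck} studies the pluripotential theory of the graph of $e^{-1/x}$. We need bounds for general analytic functions at the singular end of the curve, and we prove them directly. Our lower bound uses the classical device, also used by Coman and Poletsky, of an exponential polynomial with a zero of very high order.

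Section~\ref{sec:frame} sets out the model. Section~\ref{sec:id} treats identification, and Section~\ref{sec:inf} treats estimation and inference. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Notation}
A function is analytic on a compact set if it is the restriction of a real-analytic function on an open neighborhood. The complex $\rho$-neighborhood of $E\subset\R^d$ is the set of points of $\C^d$ at distance less than $\rho$ from $E$. We write $\|f\|_E=\sup_E|f|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the design, meaning the preference family, schedule, type space and observation interval, and on the smoothness constants $(\rho,M)$ introduced below. They never depend on $n$.

\section{Econometric Framework}\label{sec:frame}

Normalize the cutoff to one and let $y$ be log earnings. After-tax income is
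\begin{equation}\label{eq:budget}
A(y)=\begin{cases}I+r_0(e^y-1),& y\le0,\\ I+r_1(e^y-e^\delta),& y>0,\end{cases}
\end{equation}
where $r_0\ge r_1>0$ are the net-of-tax rates and $\delta>0$. Income drops by $r_1(e^\delta-1)$ at the cutoff, and $(0,\delta]$ is the dominated region. An agent has unobserved log ability $\eta$ and unobserved elasticity $\theta$. Types lie in a known rectangle
\[
T=[\ue,\be]\times[0,\bt],\qquad \ue<\delta<\be,\quad \bt>0.
\]
They have a density, so choices need to be defined only for $\theta>0$. Ties are resolved in favor of the cutoff.

\subsection{Isoelastic Model}
The standard payoff is
\[
A(y)-\frac{e^\eta}{1+1/\theta}\,\big(e^{y-\eta}\big)^{1+1/\theta}.
\]
Under a linear schedule with rate $r_d$ the agent chooses $Y^*(d)=\eta+s_d\theta$, where $s_d=\log r_d$. An agent with $Y^*(1)=y>0$ is indifferent between $y$ and the cutoff exactly when
\begin{equation}\label{eq:curve}
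(1+\theta)e^{\delta-y}-1=\theta e^{-(1+\theta)y/\theta}.
\end{equation}
This is the marginal buncher equation of \citet{kw}.

\subsection{Utility Model}
Our identification result covers a wider class of preferences.

\begin{asm}\label{a:util}
The payoff of type $(\eta,\theta)$ is
\[
u(A(y))-\int_{-\infty}^y\psi\Big(\frac{q-\eta}{\theta}\Big)e^q\,dq,
\]
where $u$ and $\psi$ are known and satisfy the following conditions.
\begin{enumerate}
\item[(i)] $u$ is analytic with $u'>0\ge u''$ on an open interval containing the closure of the range of $A$.
\item[(ii)] $\psi:\R\to(0,\infty)$ is analytic and onto, $\psi'>0$, and $\psi(a)=O(e^{\lambda a})$ as $a\to-\infty$ for some $\lambda>0$.
\end{enumerate}
\end{asm}

The isoelastic model has $u(c)=c$ and $\psi(a)=e^a$. Curvature of $u$ introduces income effects. Other choices of the marginal disutility $\psi$ let the response vary with the tax rate, with $\theta$ setting its scale.

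For $y>0$ and $\theta>0$, define
\[
s(y)=\psi^{-1}\big(r_1u'(A(y))\big),\qquad
H(y,\theta)=u(A(y))-u(I)-\int_0^y\psi\big(s(y)-\sigma/\theta\big)e^{y-\sigma}\,d\sigma .
\]
The first-order condition at $y$ reads $\eta=y-\theta s(y)$. For an agent who satisfies it, $H(y,\theta)$ is the gain from choosing $y$ over the cutoff. Set $\vt(\delta)=0$, and for $y>\delta$ let
\[
\vt(y)=\sup\{\theta>0:H(y,\theta)>0\}.
\]
This is the elasticity of the marginal buncher at $y$.

\begin{prop}\label{prop:choice}
Let Assumption~\ref{a:util} hold, and let $Y^*$ be the optimal choice.
\begin{enumerate}
\item[(i)] $\vt:[\delta,\infty)\to[0,\infty]$ is continuous. On $(\delta,\infty)$ it is positive. Wherever it is also finite, it is analytic and is the unique zero of $H(y,\cdot)$.
\item[(ii)] $Y^*\notin(0,\delta]$. For $y>\delta$, we have $Y^*=y$ if and only if $\eta=y-\theta s(y)$ and $\theta<\vt(y)$.
\item[(iii)] If types have density $f$, set to zero outside $T$, then $Y^*$ has density
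\begin{equation}\label{eq:Lambda}
\Lambda f(y)=\int_0^{\vt(y)}f\big(y-\theta s(y),\theta\big)\,\big(1-\theta s'(y)\big)\,d\theta,\qquad y>\delta .
\end{equation}
\end{enumerate}
\end{prop}

We fix $\bar y>\delta$ such that $(y-\theta s(y),\theta)\in T$ whenever $\delta\le y\le\bar y$ and $0\le\theta\le\vt(y)$. Every $\bar y$ close enough to $\delta$ qualifies. The interval $(\delta,\bar y)$ is part of the hole above the notch: less elastic agents stay there, and more elastic agents leave.

\subsection{Optimization Frictions}
We combine the non-responders of \citet{kw} with an error window like that of \citet{blomquist} and \citet{song}.

\begin{asm}\label{a:data}
\begin{enumerate}
\item[(i)] The population consists of optimizers and non-optimizers. The types of optimizers have sub-probability density $f$ on $T$. The log earnings of non-optimizers have sub-probability density $h$.
\item[(ii)] There is a known window $[K_0,K_1]$ with $K_0\le0\le K_1<\bar y$. Log earnings outside the window are observed correctly. Those inside it may be moved arbitrarily within it.
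\item[(iii)] The data $Y_1,\dots,Y_n$ are i.i.d.\ copies of observed log earnings $Y$.
\end{enumerate}
\end{asm}

Put $y_0=\max\{\delta,K_1\}$. The observed density on $(y_0,\bar y)$ is then $h+\Lambda f$. The share of non-optimizers is unknown and may vary with type. Their elasticities leave no trace in the data, so our target is $f$. Without non-optimizers, $f$ is the population density.

\section{Identification}\label{sec:id}

\subsection{Point Identification}

\begin{asm}\label{a:an}
$f$ is analytic on $T$, and $h$ is analytic on $[\delta,\bar y]$.
\end{asm}

This covers polynomials of any degree, exponential families with analytic sufficient statistics, and finite normal mixtures truncated to $T$. Ability and elasticity may be dependent.

\begin{thm}\label{thm:id}
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:util}--\ref{a:an}, the density of $Y$ on any nonempty open subinterval of $(y_0,\bar y)$ determines $f$ on all of $T$ and $h$ on $[\delta,\bar y]$.
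\item[(ii)] Suppose instead that the optimizers form finitely many groups. Group $j$ faces \eqref{eq:budget} with $\delta_j$ in place of $\delta$, satisfies Assumption~\ref{a:util}, and has a type density $f_j\not\equiv0$ that is analytic on $T$. Let the $\delta_j$ be distinct points of $\mathcal I=(\max\{K_1,\ue\},\be)$. Let frictions be as in Assumption~\ref{a:data}, with $h$ analytic on $\mathcal I$. Then the density of $Y$ on $\mathcal I$ determines the number of groups, the pairs $(\delta_j,f_j)$, and $h$ on $\mathcal I$.
\end{enumerate}
\end{thm}

Once $f$ is known, so are the earnings, tax payments and welfare of the optimizers under any other schedule. Part (ii) applies when the benefit withdrawn at the cutoff, or the compliance cost triggered there, takes several unknown values. These values may be correlated with ability and elasticity.

Nearly inelastic agents need not actually be present. Suppose $f$ is an analytic function on $\R^2$ truncated to $[\ue,\be]\times[\underline\theta,\bt]$, where $0<\underline\theta<\vt(\bar y)$ is known. Near $\bar y$, the truncation subtracts from \eqref{eq:Lambda} an integral over $[0,\underline\theta]$. That integral is analytic in $y$ and can be absorbed into $h$. The proof of part (i) does not use the sign of $h$, so $f$ is still identified.

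\paragraph{Comparison to existing results}
\citet[Theorem 1]{bertanha} show that, without frictions, the endpoint of the hole identifies a common elasticity. They note a similar argument of Blomquist and Newey. \citet{kw} allow heterogeneous elasticities, explain why these give the hole a sloping shape, and recover an average earnings response by treating the counterfactual density as locally flat. \citet{goff} allows much more general preferences than we do and bounds an average response among bunchers at kinks and notches. None of these results recovers the distribution of elasticities.

\citet{song} identifies a finite-dimensional parameter at kinks and notches when the unobservable is scalar. The elasticity may depend on observed covariates, and he notes that his assumption is supported by joint analyticity of the density of the unobservable and the covariates. For unobserved variation in the elasticity, he gives an approximate interpretation of the pseudo-true value as a weighted average. Assumption~\ref{a:an} is the analogous joint condition, imposed up to zero elasticity. Theorem~\ref{thm:id} says that, at a notch, the variable that drives the elasticity need not be observed.

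Analytic continuation is also used to identify distributions of random coefficients from regressors with limited variation \citep{bm,masten}. There the regressors supply the missing dimension. Here there are none.

\subsection{Limits to Identification}

\begin{thm}\label{thm:nonid}
Consider the isoelastic model without frictions. Let $f$ be a positive analytic probability density on $T$. In each case below there is a function $\phi$ such that, for all small $|\eps|$, $f+\eps\phi$ is a probability density that generates the same law of $Y$ as $f$.
\begin{enumerate}
\item[(i)] The schedule is continuous and piecewise linear, with $m$ brackets and rates $r_0>\dots>r_{m-1}>0$. The function $\phi$ is a polynomial, and $E[\theta^m]$ varies with $\eps$ while lower moments of $\theta$ do not.
\item[(ii)] The schedule is the notch \eqref{eq:budget}. The function $\phi$ is $C^\infty$ on $T$ and analytic where $\theta>0$, and $\var(\theta)$ varies with $\eps$.
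\end{enumerate}
\end{thm}

\citet{blomquist} showed that a kink does not identify a common elasticity, and analyticity repairs that failure. By part (i), it does not repair the failure for heterogeneous elasticities: a single kink leaves even their variance unidentified. Part (ii) shows where the strength of Assumption~\ref{a:an} lies. It is a substantive restriction at $\theta=0$ that the data cannot confirm.

\section{Estimation and Confidence Region}\label{sec:inf}

Throughout this section the model is isoelastic and $\delta$ is known. Let $\cA(\rho,M)$ be the set of pairs $(f,h)$ of nonnegative functions on $T$ and $[\delta,\bar y]$ that extend holomorphically to the respective complex $\rho$-neighborhoods with modulus at most $M$. This set is convex. Define
\[
Q_{f,h}(y)=\int_{y_0}^y(h+\Lambda f),\quad y\in J=[y_0,\bar y],
\qquad
\beta=\begin{cases}1/2,&K_1\le\delta,\\ 1/3,&K_1>\delta.\end{cases}
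\]
The case $K_1\le\delta$ means that fuzzy bunching ends within the dominated region. It includes the case of no window.

\subsection{Stability}

\begin{thm}\label{thm:stab}
Consider the isoelastic model. Let $(f,h)$ and $(\tilde f,\tilde h)$ belong to $\cA(\rho,M)$, and suppose $\|Q_{f,h}-Q_{\tilde f,\tilde h}\|_J\le\eps$ for some $\eps\in(0,1)$. Then
\[
\|f-\tilde f\|_T\le C\exp\{-c(\log(1/\eps))^\beta\}.
\]
If $K_1\le\delta$, then also
\[
\big|\partial_\eta^i\partial_\theta^j(f-\tilde f)(\delta,0)\big|\le C_{ij\gamma}\,\eps^{\gamma}
\qquad\text{for all }i,j\ge0\text{ and }\gamma\in(0,1).
\]
\end{thm}

The inequality is deterministic. It therefore applies to errors from binning or from misspecification of $Q_{f,h}$, as well as to sampling error.

\subsection{Estimator and Confidence Region}
Measure the fit of a pair by
\[
d_n(f,h)=\sup_{y\in J}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{y_0<Y_i\le y\}-Q_{f,h}(y)\Big|.
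\]
Let $\hat\ell$ be the smallest integer $\ell\ge1$ for which $\cA(1/\ell,\ell)$ contains a pair with $d_n<3\sqrt{(\log n)/n}$. Let $(\hat f,\hat h)$ be such a pair, and set $\hat f=0$ if there is no such $\ell$.\footnote{For measurability, take the first qualifying pair in a fixed countable subset of $\cA(1/\hat\ell,\hat\ell)$ that is dense for the uniform norms on $T$ and $[\delta,\bar y]$.} For each $\ell$ this is a convex feasibility problem, and the estimator does not use $(\rho,M)$. Given $(\rho,M)$ and $\alpha\in(0,1)$, define
\[
\mathcal C_n=\Big\{f:\ (f,h)\in\cA(\rho,M)\text{ and }d_n(f,h)\le\sqrt{2\log(2/\alpha)/n}\ \text{ for some }h\Big\}.
\]
Inverting a band around the empirical distribution in this way is a standard device \citep[e.g.,][]{donoho}.

\begin{thm}\label{thm:est}
In the isoelastic model, let Assumption~\ref{a:data} hold with $(f,h)\in\cA(\rho,M)$, and let $n\ge2$.
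\begin{enumerate}
\item[(i)] With probability at least $1-2n^{-2}$,
\[
\|\hat f-f\|_T\le C\exp\{-c(\log n)^\beta\}.
\]
If $K_1\le\delta$, then on the same event $|\partial_\eta^i\partial_\theta^j(\hat f-f)(\delta,0)|\le C_{ij\gamma}\,n^{-\gamma}$ for all $i,j\ge0$ and $\gamma<1/2$.
\item[(ii)] $P(f\in\mathcal C_n)\ge1-\alpha$. For every sample, the diameter of $\mathcal C_n$ in $\|\cdot\|_T$ is at most $C_\alpha\exp\{-c(\log n)^\beta\}$.
\end{enumerate}
\end{thm}

A policy quantity such as revenue from optimizers under a reform has the form $\int_Tgf$, with $g$ known and bounded. Minimizing and maximizing it over $\mathcal C_n$ gives confidence intervals. These are valid simultaneously for all $g$, and each shrinks at the rate in part (ii).

\subsection{Optimality}
The lower bound holds without frictions and with the whole earnings distribution observed. It therefore applies to every window.

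\begin{thm}\label{thm:lower}
Consider the isoelastic model without frictions. Let $f_*$ be a positive probability density on $T$ with $(f_*,0)\in\cA(\rho,M_*)$ for some $M_*<M$. There is a constant $C$, which may depend on $f_*$, with the following property. For all large $n$ there is a probability density $f_n$, with $(f_n,0)\in\cA(\rho,M)$, such that
\[
\var_{f_n}(\theta)-\var_{f_*}(\theta)\ge\Delta_n:=\exp(-C\sqrt{\log n}),
\]
while the laws of $(Y_1,\dots,Y_n)$ under $f_n$ and $f_*$ are within $1/n$ in total variation. Consequently:
\begin{enumerate}
\item[(i)] Every estimator of $\var(\theta)$ errs by at least $\Delta_n/2$ with probability at least $(1-1/n)/2$ under one of the two densities. The same holds for estimators of $f$ in $L^1(T)$, with error $\Delta_n/(2\bt^2)$.
\item[(ii)] Every interval that covers $\var(\theta)$ with probability at least $1-\alpha$ throughout the class has length at least $\Delta_n$ with probability at least $1-2\alpha-1/n$ under $f_*$.
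\end{enumerate}
\end{thm}

Such an $f_*$ exists whenever $M$ exceeds the uniform density on $T$. For these classes and $K_1\le\delta$, Theorems~\ref{thm:est} and~\ref{thm:lower} show that the minimax rate is $\exp\{-\Theta(\sqrt{\log n})\}$. This holds for $f$ in every $L^p(T)$, $1\le p\le\infty$, and for $\var(\theta)$ when everyone optimizes. Increasing $\rho$ changes only the constants. By comparison, analytic extrapolation in one variable loses only a power of the data accuracy \citep{dt}. For a different minimax analysis of bunching, with a common elasticity, a shrinking kink and H\"older densities, see \citet{huang}.

\section{Conclusion}\label{sec:concl}

With a known preference family and a type density that is analytic up to zero elasticity, the hole above a notch encodes the joint distribution of ability and elasticity. In the isoelastic model, progressive kinks do not, and the notch reveals the distribution at the rate $\exp\{-\Theta(\sqrt{\log n})\}$ when fuzzy bunching ends within the dominated region.

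We have not determined the constant in the exponent, and we make no claim about precision at practical sample sizes. For windows that extend past the dominated region, our bounds leave the optimal power of $\log n$ between $1/3$ and $1/2$. A continuous distribution of adjustment costs or notch sizes is also outside our results.

\appendix
\section{Technical Lemmas and Proofs}

We state four lemmas, prove them, and then prove the results in the text. We use the following standard facts. For (F1) and (F2), see \citet{ransford}.

\begin{itemize}
\item[(F1)] \emph{Maximum principle.} Let a subharmonic function on a bounded planar domain be bounded above. If its upper limit is nonpositive at all but finitely many boundary points, then it is nonpositive.
\item[(F2)] \emph{Two constants.} Let $E$ be a nondegenerate compact segment in a bounded convex planar domain $W$. Let $\omega$ be the harmonic measure of $E$ in $W\setminus E$, set equal to $1$ on $E$. It is continuous and positive on $W$ and tends to zero at $\partial W$. If $g$ is holomorphic on $W$, $|g|\le1$, and $\|g\|_E\le e^{-L}$, then $|g|\le e^{-L\omega}$.
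\item[(F3)] \emph{Three circles.} For a holomorphic function on a ball or bidisc in $\C^2$, the logarithm of its maximum modulus on the concentric ball or bidisc of radius $t$ is convex in $\log t$.
\item[(F4)] \emph{Landau--Kolmogorov.} On a compact interval $J$, for each $m\ge2$,
$\|g'\|_J\le C_{m,J}\big(\|g\|_J+\|g\|_J^{1-1/m}\|g^{(m)}\|_J^{1/m}\big)$.
\item[(F5)] \emph{\citet{massart}.} The uniform distance between the empirical and population distribution functions of an i.i.d.\ sample exceeds $t$ with probability at most $2e^{-2nt^2}$.
\end{itemize}

\subsection{Lemmas and Remarks}

\begin{lem}\label{lem:flat}
Let Assumption~\ref{a:util} hold, and let $\Phi$ be analytic near $(\delta,0)$. If $\Phi(y,\vt(y))=0$ for all $y>\delta$ close to $\delta$, then $\Phi$ vanishes near $(\delta,0)$.
\end{lem}

\begin{lem}\label{lem:quant}
Let $0<R\le1$ and $L\ge0$. Let $F$ be holomorphic on the bidisc $\{|x|<R,\ |v|<R\}$ with $|F|\le1$, and put $G(x)=F(x,xe^{-1/x})$. Constants below depend only on $R$ and on their subscripts.
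\begin{enumerate}
\item[(i)] If $|G|\le e^{-L}$ on $(0,R)$, then $|F|\le Ce^{-c\sqrt L}$ on the bidisc of radius $R/2$.
\item[(ii)] If $|G|\le e^{-L}$ on $[R/3,R/2]$, then $|F|\le Ce^{-cL^{1/3}}$ on the bidisc of radius $R/2$.
\item[(iii)] Under the hypothesis of (i), $|\partial_x^i\partial_v^jF(0,0)|\le C_{ij\gamma}e^{-\gamma L}$ for all $i,j\ge0$ and $\gamma<1$.
\end{enumerate}
\end{lem}

The other two lemmas concern the isoelastic model. We identify a type $(\eta,\theta)$ with the point $(y,\theta)$, where $y=\eta+s_1\theta$. Let $\Gamma$ be the set of types in $T$ with $y>\delta$ and $\theta=\vt(y)$. Define the entire functions
\[
a_0=(1+\theta)y,\qquad a_1=\theta,\qquad a_2=(1+\theta)e^{\delta-y}-1 .
\]
Direct integration gives, for $y>0$ and $\theta>0$,
\begin{equation}\label{eq:Hiso}
H(y,\theta)=\frac{r_1e^y}{1+\theta}\big(a_1e^{-a_0/a_1}-a_2\big).
\end{equation}
At $(\delta,0)$ we have $a_0=\delta$, $a_1=a_2=0$, $da_1=d\theta$ and $da_2=d\theta-dy$. Hence
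\begin{equation}\label{eq:chi}
\chi(y,\theta)=(x,v)=(a_1/a_0,\ a_2/a_0)
\end{equation}
is biholomorphic near $(\delta,0)$ and sends that point to the origin. In these coordinates, \eqref{eq:curve} reads $v=xe^{-1/x}$.

Finally, put
\[
w=(\eta-\ue)(\be-\eta)\,\theta\,(\bt-\theta),\qquad D_d=\partial_\theta-s_d\partial_\eta .
\]
The weight $w$ vanishes on $\partial T$. The operator $D_d$ differentiates along the lines on which $Y^*(d)$ is constant.

\begin{lem}\label{lem:pert}
Let $B$ be real-valued and $C^\infty$ on $T$, and put $\phi=D_0D_1(w^2B^2)$. Then
\[
\int_T\phi=\int_T\theta\phi=0,\qquad \int_T\theta^2\phi=2\int_Tw^2B^2 .
\]
The image of the signed measure $\phi\,d\eta\,d\theta$ under the choice map $Y^*$ has total variation at most $C(\|B\|_T+\|\nabla B\|_T)\|B\|_\Gamma$.
\end{lem}

\begin{lem}\label{lem:aux}
For each $k\ge1$ there is an entire function $B_k$ on $\C^2$, real on $\R^2$, such that:
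\begin{enumerate}
\item[(i)] $\|B_k\|_\Omega\le C_\Omega^k$ for every bounded $\Omega\subset\C^2$;
\item[(ii)] $\|B_k\|_\Gamma\le C^ke^{-k^2/21}$;
\item[(iii)] $\int_Tw^2B_k^2\ge C^{-k}$.
\end{enumerate}
\end{lem}

\subsection{Proofs of lemmas}

\subsubsection{Proof of Lemma~\ref{lem:flat}}
Write the integral in $H$ as an integral over $(0,\infty)$ minus one over $(y,\infty)$. Substituting $a=s(y)-\sigma/\theta$ in the first gives $H=H_0+Z$, where
\begin{align*}
H_0(y,\theta)&=u(A(y))-u(I)-\theta e^{y-\theta s(y)}\int_{-\infty}^{s(y)}\psi(a)e^{\theta a}\,da,\\
Z(y,\theta)&=\int_y^\infty\psi\big(s(y)-\sigma/\theta\big)e^{y-\sigma}\,d\sigma .
\end{align*}
In $H_0$, the integral over $(-\infty,s(\delta)]$ is holomorphic for $\re\theta>-\lambda$. The integral from $s(\delta)$ to $s(y)$ is analytic in $(y,\theta)$. So $H_0$ is analytic near $(\delta,0)$. Moreover, $H_0(\delta,0)=0$ and $\partial_yH_0(\delta,0)=r_1e^\delta u'(I)>0$. Thus $(\xi,\theta)$, with $\xi=H_0(y,\theta)$, is an analytic coordinate system near $(\delta,0)$.

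Since $s$ is nonincreasing and $0<\psi(a)\le Ce^{\lambda a}$ for $a\le s(\delta)$, we have $0<Z\le Ce^{-\lambda\delta/\theta}$ for $y\ge\delta$. On the curve $\theta=\vt(y)$ we have $H=0$, and therefore
\begin{equation}\label{eq:xi}
0<|\xi|\le Ce^{-\lambda\delta/\theta}.
\end{equation}

Suppose $\Phi\not\equiv0$. Factor its power series as $\xi^j\Phi_1(\xi,\theta)$ with $\Phi_1(0,\cdot)\not\equiv0$. Then $\Phi_1(0,\theta)=b\theta^i(1+O(\theta))$ for some $b\ne0$ and $i\ge0$. Let $y\downarrow\delta$ along the curve, so that $\theta\to0$. By \eqref{eq:xi},
\[
\Phi=\xi^j\big\{b\theta^i(1+O(\theta))+O(e^{-\lambda\delta/\theta})\big\}\neq0
\]
for $y$ close to $\delta$. This contradicts the hypothesis. \qed

\subsubsection{Proof of Lemma~\ref{lem:quant}}
We may assume $L$ is large. For bounded $L$, the claims follow from $|F|\le1$ and Cauchy's estimates. On the half-disc $W=\{|x|<R,\ \re x>0\}$ we have $|e^{-1/x}|<1$. So $G$ is holomorphic there, with $|G|\le1$.

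\medskip\noindent\textbf{Step 1} (Smallness on the complex curve).
Under the hypothesis of (i), put
\[
p(x)=1-\frac2\pi|\arg x|-\frac{\re x}{R}.
\]
This function is bounded and harmonic on each of the two quarter-discs in $W\setminus\R$. It is at most $1$ on the real axis and zero on the imaginary axis. It is nonpositive on the circular arc, because $\cos\varphi\ge1-2\varphi/\pi$ on $[0,\pi/2]$. Applying (F1) to $\log|G|+Lp$ on each quarter-disc gives
\begin{equation}\label{eq:p}
|G|\le e^{-Lp}\quad\text{on }W.
\end{equation}
Since $\pi/2-|\varphi|\ge\cos\varphi$ for $|\varphi|\le\pi/2$, and $2/\pi-1/8>1/2$, it follows that
\begin{equation}\label{eq:narrow}
|G(x)|\le\exp\Big(-\frac{L\re x}{2|x|}\Big),\qquad x\in W,\ |x|\le R/8 .
\end{equation}

Under the hypothesis of (ii), apply (F2) with $E=[R/3,R/2]$. The function $\omega$ extends by odd reflection across the imaginary axis to a harmonic function on $\{|x|<R/3\}$. Hence $\omega(x)/\re x$ extends continuously to that disc. It is positive off the imaginary axis, and positive on the axis by Hopf's lemma. So for some $c_0>0$,
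\begin{equation}\label{eq:wide}
|G(x)|\le\exp(-c_0L\re x),\qquad x\in W,\ |x|\le R/8 .
\end{equation}

\medskip\noindent\textbf{Step 2} (Interpolation along lines).
Let $\tau>0$, let $N\ge1$ be an integer, and suppose $S:=\tau+4\pi N\ge24/R$. Define
\[
E_{\tau,N}=\{1/(\tau+\ii\sigma):2\pi N\le\sigma\le4\pi N\}.
\]
Points of this set lie in $W$ and satisfy $1/S\le|x|\le3/S\le R/8$. We claim that
\begin{equation}\label{eq:interp}
\sup_{|x|\le1/S,\ |v|\le e^{-\tau}/S}|F(x,v)|\le\Big(\frac{2eS}{N}\Big)^N\|G\|_{E_{\tau,N}}+2\Big(\frac{16}{RS}\Big)^N .
\end{equation}

By the maximum principle it suffices to take $|x|=1/S$ and $v=x\zeta$, where $\zeta=e^{-\tau-\ii\varphi}$ and $0\le\varphi<2\pi$. The function $g(\xi)=F(\xi,\xi\zeta)$ is holomorphic and bounded by $1$ for $|\xi|<R$. The $N$ points
\[
x_j=\frac1{\tau+\ii\varphi+2\pi\ii(N+j)},\qquad j=0,\dots,N-1,
\]
belong to $E_{\tau,N}$ and satisfy $e^{-1/x_j}=\zeta$. Therefore $g(x_j)=G(x_j)$.

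We have $|x-x_l|\le4/S$ and $|x_j-x_l|=2\pi|j-l||x_j||x_l|\ge2\pi|j-l|/S^2$. Hence
\[
\sum_j\prod_{l\ne j}\frac{|x-x_l|}{|x_j-x_l|}
\le\Big(\frac{2S}\pi\Big)^{N-1}\sum_j\frac1{j!\,(N-1-j)!}
=\frac{(4S/\pi)^{N-1}}{(N-1)!}\le\frac{(2S)^N}{N!}\le\Big(\frac{2eS}N\Big)^N .
\]
So the Lagrange interpolant of $g$ at these nodes is bounded at $x$ by the first term of \eqref{eq:interp}. By Hermite's formula, the interpolation error is
\[
\frac1{2\pi\ii}\oint_{|\xi|=R/2}\frac{g(\xi)}{\xi-x}\prod_j\frac{x-x_j}{\xi-x_j}\,d\xi .
\]
On the contour, $|\xi-x|$ and all $|\xi-x_j|$ are at least $R/4$. The error is thus at most $2(16/(RS))^N$, which proves \eqref{eq:interp}.

\medskip\noindent\textbf{Step 3} (Parts (i) and (ii)).
Choose $N=\lfloor(L/28)^{1/2}\rfloor$ for part (i) and $N=\lfloor(c_0L/196)^{1/3}\rfloor$ for part (ii). In both cases take $\tau=\log N$, so that $4\pi N\le S\le14N$. On $E_{\tau,N}$,
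\[
\frac{\re x}{|x|}=\tau|x|\ge\frac{\log N}{14N},\qquad \re x=\tau|x|^2\ge\frac{\log N}{196N^2}.
\]
By \eqref{eq:narrow} or \eqref{eq:wide}, $\|G\|_{E_{\tau,N}}\le N^{-N}$. For large $N$, the right side of \eqref{eq:interp} is then at most
\[
(28e/N)^N+2\big(2/(RN)\big)^N\le N^{-N/2},
\]
and the region on its left side contains the bidisc of radius $N^{-3}$. Apply (F3) with radii $N^{-3}$, $R/2$ and $R$. On the bidisc of radius $R/2$,
\[
\log|F|\le-\frac{\log2}{\log(RN^3)}\cdot\frac N2\log N\le-\frac{N\log 2}6 .
\]
This proves both parts.

\medskip\noindent\textbf{Step 4} (Part (iii)).
Fix $\kappa>0$ with $j\kappa<1-\gamma$. Take $\tau=\kappa L$ and $N=\lceil2L/\log L\rceil$. As $L\to\infty$ we have $S/L\to\kappa$, so
\[
(2eS/N)^N=e^{o(L)},\qquad (16/(RS))^N=e^{-(2+o(1))L}.
\]
On $E_{\tau,N}$, both $|x|$ and $|\arg x|\le4\pi N/\tau$ tend to zero uniformly. Hence $p\to1$ there. By \eqref{eq:p}, the right side of \eqref{eq:interp} is at most $e^{-(1-o(1))L}$. Cauchy's estimate now gives
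\[
|\partial_x^i\partial_v^jF(0,0)|\le i!\,j!\,S^{i+j}e^{j\kappa L}e^{-(1-o(1))L}\le C_{ij\gamma}e^{-\gamma L}.
\]
This proves part (iii). \qed

\subsubsection{Proof of Lemma~\ref{lem:pert}}
Let $\Psi=w^2B^2$. Both $\Psi$ and $\nabla\Psi$ vanish on $\partial T$. Integrating by parts twice gives $\int_Tg\phi=\int_T\Psi\,D_0D_1g$ for smooth $g$. Taking $g=1,\theta,\theta^2$ yields the moment identities.

Let $\mu$ be the image measure. The schedule \eqref{eq:budget} lies weakly below the linear schedule with rate $r_0$ and agrees with it for $y\le0$. So for $y<0$ we have $Y^*=y$ exactly when $Y^*(0)=y$. The density of $\mu$ at such a $y$ is the integral of $D_0(D_1\Psi)$ in $\theta$ along the segment $T\cap\{\eta+s_0\theta=y\}$. It is zero, because $D_1\Psi$ vanishes at both endpoints.

The measure $\mu$ vanishes on $(0,\delta]$. At $y>\delta$, its density is the integral of $D_1(D_0\Psi)$ along
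\[
T\cap\{\eta+s_1\theta=y,\ \theta\le\vt(y)\}.
\]
Each endpoint of this segment lies on $\partial T$ or on $\Gamma$. The density is therefore at most $\|D_0\Psi\|_\Gamma$ in modulus, and it vanishes outside a fixed bounded interval. Also,
\[
\|D_0\Psi\|_\Gamma\le C(\|B\|_T+\|\nabla B\|_T)\|B\|_\Gamma .
\]
Finally, $\mu(\R)=0$ gives $\mu(\{0\})=-\mu((\delta,\infty))$, so the atom obeys the same bound. \qed

\subsubsection{Proof of Lemma~\ref{lem:aux}}
Consider real polynomials $P(t,\zeta)=\sum_{i,j=0}^kp_{ij}t^i\zeta^j$. Requiring $P(t,e^{-t})$ to vanish to order $k^2+2k$ at $t=0$ imposes $k^2+2k$ linear conditions on $(k+1)^2$ coefficients. Choose a solution with $\max|p_{ij}|=1$, and define
\[
B_k=a_2^k\sum_{i,j=0}^kp_{ij}\,a_0^i\,a_2^j\,a_1^{2k-i-j}.
\]
This is a sum of at most $(k+1)^2$ monomials of degree $3k$ in $a_0,a_1,a_2$, which proves (i). For $\theta\ne0$, put $(t,\zeta)=(a_0/a_1,a_2/a_1)$. Then
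\begin{equation}\label{eq:Bk}
B_k=\theta^{3k}\zeta^kP(t,\zeta).
\end{equation}

On $\Gamma$ we have $t>0$ and, by \eqref{eq:Hiso}, $\zeta=e^{-t}$. If $t\ge ke^{-3}$, then $|a_2|^k=\theta^ke^{-kt}\le\bt^ke^{-k^2/21}$, and the sum defining $B_k$ is at most $C^k$ in modulus. Suppose instead that $t<ke^{-3}$. On the complex circle of radius $k$, the entire function $P(\cdot,e^{-\cdot})$ is bounded by $(k+1)^2k^ke^{k^2}$. The Schwarz lemma gives
\[
|P(t,e^{-t})|\le(k+1)^2k^ke^{k^2}e^{-3(k^2+2k)}\le e^{-k^2}.
\]
Together with \eqref{eq:Bk}, this proves (ii).

In the coordinates \eqref{eq:chi}, $(t,\zeta)=(1/x,v/x)$. So the map from types to $(t,\zeta)$ is a local diffeomorphism at some interior point of $T$ where $\zeta\ne0$. Choose a compact neighborhood of that point, inside the interior of $T$, that is mapped diffeomorphically onto a closed square $\Sigma$ on which $\zeta\ne0$. This choice does not depend on $k$. By \eqref{eq:Bk},
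\[
\int_Tw^2B_k^2\ge C^{-k}\int_\Sigma P^2 .
\]
Expand $P$ in the orthonormal tensor Legendre basis of $\Sigma$. The expansion has $(k+1)^2$ terms, and each basis polynomial involved has monomial coefficients bounded by $C^k$. Hence $1=\max|p_{ij}|\le C^k(\int_\Sigma P^2)^{1/2}$, which proves (iii). \qed

\subsection{Proofs of the main results}

\subsubsection{Proof of Proposition~\ref{prop:choice}}
The function $s$ is analytic and nonincreasing on $(0,\infty)$. The function $H$ is analytic on $(0,\infty)^2$, and $\partial_\theta H<0$ because $\psi'>0$. We have $H<0$ for $0<y\le\delta$, while $H(y,0+)=u(A(y))-u(I)>0$ for $y>\delta$. Thus, for $y\ge\delta$ and $\theta>0$, the sign of $\vt(y)-\theta$ is the sign of $H(y,\theta)$. This gives continuity and positivity of $\vt$. The analytic implicit function theorem completes part (i).

On each side of the cutoff, the payoff is strictly concave in $e^y$, with derivative
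\[
r_du'(A(y))-\psi((y-\eta)/\theta).
\]
This is positive for very negative $y$ and negative for large $y$. Since the payoff jumps down at the cutoff, a maximizer exists. A point of $(0,\delta]$ requires more effort than the cutoff and yields no more income, so it is never chosen.

A point $y>\delta$ is the best choice above the cutoff exactly when $\eta=y-\theta s(y)$. In that case
\[
\psi(-\eta/\theta)<r_1u'(A(y))\le r_0u'(I),
\]
so the cutoff is the best choice in $(-\infty,0]$. The difference between the two payoffs is $H(y,\theta)$, which proves (ii). For fixed $\theta$, the map $y\mapsto y-\theta s(y)$ has derivative $1-\theta s'(y)\ge1$. A change of variables proves (iii). \qed

\subsubsection{Proof of Theorem~\ref{thm:id}}
\paragraph{Part (i).} Take two pairs that generate the same density on the subinterval, and let $(f,h)$ now denote their difference. Using the analytic extensions of $f$ and $h$, define
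\begin{equation}\label{eq:Phi}
\Phi(y,\theta)=h(y)+\int_0^\theta f\big(y-\sigma s(y),\sigma\big)\big(1-\sigma s'(y)\big)\,d\sigma .
\end{equation}
By the choice of $\bar y$, $\Phi$ is analytic near the set $\{\delta\le y\le\bar y,\ 0\le\theta\le\vt(y)\}$, and
\[
h(y)+\Lambda f(y)=\Phi(y,\vt(y)).
\]
This function is analytic on $(\delta,\bar y)$ and vanishes on a subinterval, so it vanishes throughout. By Lemma~\ref{lem:flat}, $\Phi$ vanishes near $(\delta,0)$.

Setting $\theta=0$ shows that $h$ vanishes near $\delta$. Differentiating in $\theta$ shows that $f$ vanishes near $(\delta,0)$, since $(y,\theta)\mapsto(y-\theta s(y),\theta)$ is a local diffeomorphism. The identity theorem gives $f=0$ on $T$ and $h=0$ on $[\delta,\bar y]$.

\paragraph{Part (ii).} Take two specifications with the same density on $\mathcal I$. Pool their values of $\delta_j$, assign a zero density to an absent group, and subtract. We obtain
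\[
h+\sum_l\Lambda_lf_l=0\quad\text{almost everywhere on }\mathcal I .
\]
Here $\Lambda_l$ is the operator \eqref{eq:Lambda} for $\delta_l$, set to zero for $y\le\delta_l$.

Fix $j$ and $l\ne j$. We claim that, just to the right of $\delta_j$, the term $\Lambda_lf_l$ agrees with a function that is analytic at $\delta_j$. If $\delta_l>\delta_j$, the term is zero there. Otherwise, let $s$ and $\vt$ refer to group $l$. For $y\in(\ue,\be)$, the effective range of integration in \eqref{eq:Lambda} is $[0,1/b(y)]$, where
\[
b(y)=\max\Big\{\frac1{\bt},\ \frac1{\vt(y)},\ \frac{s(y)}{y-\ue},\ \frac{-s(y)}{\be-y}\Big\}.
\]
If $\vt(\delta_j)=\infty$, the second entry can be dropped near $\delta_j$. All remaining entries are analytic at $\delta_j$. A maximum of finitely many such functions coincides with one of them on a right neighborhood of $\delta_j$. The integrand extends analytically to a neighborhood of the range of integration, so the claim follows.

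Absorb all terms with $l\ne j$ into $h$. The local argument of part (i), applied at $\delta_j$, gives $f_j=0$ on $T$. This holds for every $j$, and then $h=0$ on $\mathcal I$. Since each actual group has a nonzero density, the two specifications coincide. \qed

\subsubsection{Proof of Theorem~\ref{thm:nonid}}
In both parts $\phi$ is bounded and integrates to zero. So $f+\eps\phi$ is a probability density for small $|\eps|$.

\paragraph{Part (i).} Let $s_d=\log r_d$ and $\phi=D_0\cdots D_{m-1}(w^m)$. All derivatives of $w^m$ of order less than $m$ vanish on $\partial T$, and the operators $D_d$ commute. Hence $\phi$ integrates to zero along every segment $T\cap\{\eta+s_d\theta=y\}$. The law of each $Y^*(d)$ is therefore unchanged.

The payoff is strictly concave in $e^y$. So for $y$ in the interior of bracket $d$, the events $\{Y^*\le y\}$ and $\{Y^*(d)\le y\}$ coincide. Thus the law of $Y^*$ is unchanged. Integration by parts gives $\int_T\theta^j\phi=0$ for $j<m$, and
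\[
\int_T\theta^m\phi=(-1)^mm!\int_Tw^m\ne0 .
\]

\paragraph{Part (ii).} Choose $b>\max_T|\eta+s_1\theta|$, and put
\[
B=e^{-b/\theta}\big(a_1e^{-a_0/a_1}-a_2\big)\quad\text{for }\theta>0 .
\]
This function is analytic for $\theta>0$. Since $a_0/a_1=y+y/\theta$, all its derivatives tend to zero uniformly on $T$ as $\theta\downarrow0$. It thus extends to a $C^\infty$ function on $T$. It vanishes on $\Gamma$ by \eqref{eq:Hiso}, but it is not identically zero. Lemma~\ref{lem:pert} supplies the required $\phi$. \qed

\subsubsection{Proof of Theorem~\ref{thm:stab}}
Write $(f,h)$ for the difference of the two pairs, so both functions are bounded by $2M$ on their complex neighborhoods. Define $\Phi$ by \eqref{eq:Phi} with $s\equiv s_1$. Put $q(y)=\Phi(y,\vt(y))$, so that $Q_{f,h}'=q$. We may assume $\eps$ is small.

\medskip\noindent\textbf{Step 1} (From distribution functions to densities).
The function $a_2-a_1e^{-a_0/a_1}\mathbf 1\{\theta>0\}$ is $C^\infty$ near $(\delta,0)$, and its $\theta$-derivative at that point is $1$. By the implicit function theorem, $\vt$ is $C^\infty$ up to $\delta$, and hence on $[\delta,\bar y]$. By Cauchy's estimates, each derivative of $q$ is bounded on $[\delta,\bar y]$, uniformly over the class. Fact (F4) gives
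\begin{equation}\label{eq:q}
\|q\|_J\le C_m\eps^{1-1/m}\qquad\text{for every }m\ge2 .
\end{equation}

\medskip\noindent\textbf{Step 2} (Change of coordinates).
Choose $R\le1$ so that $\chi$ maps a complex neighborhood $V$ of $(\delta,0)$ biholomorphically onto the bidisc of radius $R$. We take $R$ small enough that $\Phi$ is holomorphic on $V$ with $|\Phi|\le4M$, and that real points of $V$ have $0<y<\bar y$ and $|\theta|<1$. The choice depends only on $\rho$ and the design. Let $F=\Phi\circ\chi^{-1}/(4M)$.

For $0<x<R$, the point $(y,\theta)=\chi^{-1}(x,xe^{-1/x})$ is real. It has $\theta>0$, because $\theta/(1+\theta)=xy$. By \eqref{eq:Hiso} it satisfies $H=0$, so $y\in(\delta,\bar y)$ and $\theta=\vt(y)$. In the notation of Lemma~\ref{lem:quant}, therefore, $G(x)=q(y)/(4M)$.

If $K_1\le\delta$, then $J=[\delta,\bar y]$. By \eqref{eq:q}, Lemma~\ref{lem:quant}(i) and (iii) apply with $L=(1-1/m)\log(1/\eps)-C_m$.

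If $K_1>\delta$, note that the values of $y$ corresponding to $x\in[R/3,R/2]$ form a compact set $J_1\subset(\delta,\bar y)$. Choose a compact interval $J_2\subset(\delta,\bar y)$ that contains $J_1$ and a nondegenerate subinterval of $J$. The function $\vt$ is holomorphic near $J_2$. So the formula
\[
q(y)=h(y)+\vt(y)\int_0^1f\big(y-s_1\sigma\vt(y),\sigma\vt(y)\big)\,d\sigma
\]
extends $q$ holomorphically, with a uniform bound, to a fixed convex complex neighborhood of $J_2$. By (F2) and \eqref{eq:q}, $\|q\|_{J_1}\le C\eps^c$. Lemma~\ref{lem:quant}(ii) then applies with $L=c\log(1/\eps)-C$.

In both cases, $|\Phi|\le C\exp\{-c(\log(1/\eps))^\beta\}$ on a fixed complex neighborhood of $(\delta,0)$.

\medskip\noindent\textbf{Step 3} (Propagation to $T$).
We have $f(\eta,\theta)=(\partial_2\Phi)(\eta+s_1\theta,\theta)$, where $\partial_2$ acts on the second argument. By Cauchy's estimates, $f$ satisfies a bound of the same form on a complex ball around $(\delta,0)$ of some fixed radius $\sigma_0\le\rho/3$.

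Suppose $|f|/(2M)\le b\le1$ on a ball of radius $\sigma_0$ centered in $T$. By (F3), $|f|/(2M)\le b^{\gamma_0}$ on the concentric ball of radius $2\sigma_0$, where $\gamma_0=\log(3/2)/\log3$. This lets us move the center by $\sigma_0$ within $T$. A bounded number of such moves reaches every point of $T$, which proves the first assertion.

By the chain rule, each derivative of $f$ at $(\delta,0)$ is a fixed finite linear combination of derivatives of $F$ at the origin. The second assertion follows from Lemma~\ref{lem:quant}(iii), with its exponent close to $1$ and $m$ large. \qed

\subsubsection{Proof of Theorem~\ref{thm:est}}
For the true pair, $Q_{f,h}(y)=P(y_0<Y\le y)$ on $J$. By (F5),
\begin{equation}\label{eq:dkw}
P\big(d_n(f,h)>2t\big)\le2e^{-2nt^2}.
\end{equation}

Take $t=\sqrt{(\log n)/n}$ and $\ell_*=\lceil\max\{M,1/\rho\}\rceil$. With probability at least $1-2n^{-2}$, the true pair passes the test defining $\hat\ell$, so $\hat\ell\le\ell_*$. The classes $\cA(1/\ell,\ell)$ increase with $\ell$. Both $(f,h)$ and $(\hat f,\hat h)$ therefore belong to $\cA(1/\ell_*,\ell_*)$, and
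\[
\|Q_{\hat f,\hat h}-Q_{f,h}\|_J\le5\sqrt{(\log n)/n}.
\]
Theorem~\ref{thm:stab} gives part (i). The finitely many $n$ for which this bound is at least $1$ are covered by enlarging the constants.

For part (ii), take $t=\sqrt{\log(2/\alpha)/(2n)}$ in \eqref{eq:dkw} to obtain coverage. Any two pairs that qualify for $\mathcal C_n$ have functions $Q$ within $4t$ of each other. Theorem~\ref{thm:stab} bounds the diameter. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}
Let $\phi_k=D_0D_1(w^2B_k^2)$. By Lemma~\ref{lem:aux}(i) and Cauchy's estimates, $\phi_k$ and $\nabla B_k$ are bounded by $C_1^k$ on the complex $\rho$-neighborhood of $T$, for some $C_1\ge1$. Put
\[
k=\lceil7\sqrt{\log n}\,\rceil,\qquad b=\min\{M-M_*,\ \min\nolimits_Tf_*\},\qquad f_n=f_*+bC_1^{-k}\phi_k .
\]
Then $f_n\ge0$ and $(f_n,0)\in\cA(\rho,M)$. By Lemma~\ref{lem:pert}, $f_n$ integrates to one and gives $\theta$ the same mean as $f_*$. With Lemma~\ref{lem:aux}(iii),
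\[
\var_{f_n}(\theta)-\var_{f_*}(\theta)=\int_T\theta^2(f_n-f_*)=2bC_1^{-k}\int_Tw^2B_k^2\ge\exp(-C\sqrt{\log n})=\Delta_n .
\]
In particular, $\int_T|f_n-f_*|\ge\Delta_n/\bt^2$.

By Lemmas~\ref{lem:pert} and~\ref{lem:aux}(ii), the two laws of a single observation are within
\[
C^ke^{-k^2/21}\le n^{-7/3+o(1)}
\]
in total variation. The laws of the sample are thus within $n^{-4/3+o(1)}$, which is at most $1/n$ for large $n$.

The consequences follow by Le Cam's two-point argument. An estimator cannot lie within less than half the separation of both targets. Its two error probabilities therefore sum to at least $1-1/n$, which proves (i). Under $f_*$, an interval as in (ii) contains $\var_{f_*}(\theta)$ with probability at least $1-\alpha$, and it contains $\var_{f_n}(\theta)$ with probability at least $1-\alpha-1/n$. It contains both with probability at least $1-2\alpha-1/n$, which proves (ii). \qed

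\end{document}
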